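\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,a4wide,enumerate}

\newcommand{\NN}{{\mathbb N}}
\newcommand{\bigo}{\ensuremath{\mathcal{O}}}
\newcommand{\NC}{\ensuremath{\mathrm{NC}^1}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\dep}{\mathit{dep}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof~}}{\null\hfill $\Box$\par\medskip}

\begin{document}

\title{The FIFO Stack-Up Problem and Formulas of Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the FIFO stack-up problem, $n$ labeled bins wait in $k$ sequences. They
have to be moved onto pallets so that at most $p$ pallets are open at any
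time. The known algorithms for fixed $k$ follow a processing step by step,
and they place the problem in NL. We ask whether this sequential search is
inherent in the problem, and show that it is not.

For every fixed $k\geq 2$ the problem is \NC-complete, that is, equivalent
to evaluating a Boolean formula. With $k$ as a parameter, it is equivalent
to the satisfiability of CNF formulas with $\nu$ variables and a given
elimination forest of depth $d\lceil\log\nu\rceil$, with parameter $d$.
Both reductions use logarithmic space and change the parameter polynomially.
In particular, the problem is W[SAT]-hard and XSLP-hard in $k$. It can also
be decided in deterministic space $\bigo(k\log n)$, so it is not XNLP-hard
unless a conjecture of Pilipczuk and Wrochna fails. The results carry over
to the directed pathwidth of digraphs that are given by $k$ sequences.

\bigskip
\noindent
{\bf Keywords:} stack-up systems; directed pathwidth; circuit complexity;
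parameterized complexity; treedepth
\end{abstract}

\section{Introduction}

A FIFO palletizing system has $k$ buffer conveyors and $p$ stack-up places.
Every bin is destined for a pallet, and only the front bin of a conveyor can
be taken. A pallet occupies a place from its first bin to its last one. The
FIFO stack-up problem asks whether the conveyors can be emptied with the
available places.

Gurski, Rethmann, and Wanke \cite{GRW13} proved that the problem is
NP-complete. They showed that the least number of places exceeds by one the
directed pathwidth of an associated {\em sequence graph}. They also
described the solutions as paths in a $k$-dimensional grid, the {\em
processing graph}. For fixed $k$ this gives a polynomial algorithm and
membership in NL, and hence in $\mathrm{NC}^2$. The dynamic program was
refined in \cite{GRW15} and applied to sequence digraphs in \cite{GRR18}. We
know of no improvement of the NL bound, and of no published hardness result
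for the parameter $k$.

It is natural to expect that searching the grid is unavoidable.
Reachability in three-dimensional grid graphs is NL-complete even if all
arcs point in positive directions \cite{BTV09}. Moreover, similar problems
on $k$ sequences are complete for XNLP, the class of problems that can be
solved non-deterministically in fpt-time and space $\varphi(k)\log n$ for a
computable $\varphi$. Examples are longest common subsequence \cite{EST15},
scheduling with precedence constraints of width $k$ \cite{BGNS21}, and the
shuffle product \cite{BM26}. This suggests the following question.

\begin{quote}
{\em Can $k$ conveyors simulate a long sequential computation, or can every
processing be verified by a shallow recursion?}
\end{quote}

We prove the second alternative, and we determine which recursions the
conveyors can simulate. They are those of satisfiability on formulas of
logarithmic treedepth. Computation on treedepth decompositions was related
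to machines with a stack by Pilipczuk and Wrochna \cite{PW18}. Bodlaender,
Groenland, and Pilipczuk \cite{BGP23} defined the class XSLP by binary
constraint satisfaction parameterized by treedepth. In these problems the
tree is part of the input. An instance of the FIFO stack-up problem comes
with no tree.

In Section~\ref{sec-game} we characterize the yes-instances by a two-player
game of $3\lceil\log n\rceil$ rounds. In each round the first player sends
$\bigo(k^3)$ bits and the second player sends one bit. The usual bisection
of a path would need $k\log n$ bits per round. In Section~\ref{sec-hard} we
show that two sequences can evaluate a Boolean formula, and that $2d+1$
sequences can simulate satisfiability at treedepth
$d\lceil\log\nu\rceil$. In Section~\ref{sec-bounded} we combine these
results. The problem is \NC-complete for every fixed $k\geq2$
(Theorem~\ref{th-nc}), and with parameter $k$ it is equivalent to
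satisfiability at logarithmic treedepth (Theorem~\ref{th-equiv}).

Several of our tools are known. Submodularity underlies the algorithms for
directed pathwidth of Tamaki \cite{Tam11} and Nagamochi \cite{Nag12}.
Section~\ref{sec-block} adapts the crusades of Bienstock and Seymour
\cite{BS91} and the blockages of \cite{BRST91}, see also \cite{Bar06,Erd20}
for digraphs. Obtaining a formula from a game between a path and a cut is
the method of Karchmer and Wigderson \cite{KW90}. A two-dimensional relative
of our game is the monotone crossing problem, for which Br\^anzei and Nisan
\cite{BN19} give a protocol of logarithmic length. The new parts are the
strategy for arbitrary dimension, in which the number of rounds does not
depend on $k$, and the hardness constructions.

\section{Preliminaries}\label{sec-prel}

Let $Q=(q_1,\ldots,q_k)$ be a list of non-empty sequences with $n$ bins in
total. Every bin carries a pallet symbol, and we write a sequence by listing
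these symbols in square brackets. As in \cite{GRW13}, every pallet has at
least two bins. Logarithms are binary, and $0\in\NN$.

A {\em configuration} is a vector $x\in\NN^k$ with
$x\leq z:=(|q_1|,\ldots,|q_k|)$, where vectors are compared coordinatewise.
It means that the first $x_i$ bins of each $q_i$ have been removed. A pallet
is {\em open} in $x$ if some but not all of its bins have been removed. Let
$f(x)$ be the number of open pallets. A {\em processing} is a sequence of
configurations $0=x^0,x^1,\ldots,x^n=z$ in which each step adds a unit
vector.

\begin{description}
\setlength{\itemsep}{0pt}
\item[Name] {\sc FIFO stack-up}
\item[Instance] A list $Q$ of $k$ sequences and a positive integer $p$.
\item[Parameter] $k$.
\item[Question] Is there a processing with $f(x^t)\leq p$ for all $t$?
\end{description}

The least such $p$ is denoted by $\opt(Q)$.

In a rooted forest every vertex is its own ancestor and descendant. The
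depth $\dep(v)$ is the number of ancestors of $v$. An {\em elimination
forest} of a CNF formula is a rooted forest on its variables in which the
variables of each clause lie on one root-to-leaf path. The least depth of
such a forest is the treedepth of the primal graph of the formula.

\begin{description}
\setlength{\itemsep}{0pt}
\item[Name] {\sc Log-Treedepth SAT}
\item[Instance] A CNF formula with $\nu\geq2$ variables, an integer
$1\leq d\leq\nu$, and an elimination forest of depth at most
$d\lceil\log\nu\rceil$.
\item[Parameter] $d$.
\item[Question] Is the formula satisfiable?
\end{description}

All circuit classes are DLOGTIME-uniform. We use the following standard
facts, see \cite{BIS90,Vol99}. Counting, comparison, and iterated addition
are in $\mathrm{TC}^0$. This class is closed under composition and under
quantification over polynomially many values. It holds
$\mathrm{TC}^0\subseteq\NC\subseteq\mathrm{L}\subseteq\mathrm{NL}$, and \NC\
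equals alternating logarithmic time. Every problem in \NC\ has Boolean
formulas of fan-in two and logarithmic depth that can be constructed in
logarithmic space.

A {\em box} is a product of finite integer intervals. By $x\wedge y$ and
$x\vee y$ we denote the coordinatewise minimum and maximum, and
$x^+=x\vee0$. A function $g$ on a box is {\em submodular} if
$g(x\wedge y)+g(x\vee y)\leq g(x)+g(y)$ for all $x,y$.

\begin{lemma}\label{le-sub}
The function $f$ is submodular.
\end{lemma}

\begin{proof}
Fix a pallet. The configurations in which none of its bins is removed form a
set $\{x\mid x\leq a\}$. If this set contains one of $x,y$, it contains
$x\wedge y$. If it contains both, it also contains $x\vee y$. So the
negative of its indicator function is submodular. The same holds for the set
$\{x\mid x\geq b\}$ in which all bins of the pallet are removed. The
contribution of the pallet to $f$ is one minus these two indicator
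functions.
\end{proof}

\section{A Game Model}\label{sec-game}

A yes-instance is certified by an increasing path. We first show that a
no-instance is certified by a downward closed set. Then we let the two
certificates play against each other.

\subsection{Certificates for no-instances}\label{sec-block}

We write $x\to y$ if $\|(y-x)^+\|_1\leq1$. Such a step removes at most one
bin, but it may put any number of bins back. The next lemma, proved by the
uncrossing argument of \cite{BS91}, shows that this freedom does not help.

\begin{lemma}\label{le-mono}
Let $g$ be submodular on a box. Suppose that there is a sequence
$x^0\to x^1\to\cdots\to x^s$ from the least to the greatest element of the
box with $g(x^j)\leq p$ for all $j$. Then there is such a sequence with
$x^0\leq\cdots\leq x^s$. The same holds if $\to$ is defined by the maximum
norm.
\end{lemma}

\begin{proof}
Among all such sequences of length $s$, choose one that minimizes
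$\sum_jg(x^j)$ and, subject to this, the sum of all coordinates. Suppose
that $x^j\not\leq x^{j+1}$. Then $j>0$ and $j+1<s$. Let
$a=x^j\wedge x^{j+1}$ and $b=x^j\vee x^{j+1}$. The relation $x\to y$ is
preserved when $x$ grows or $y$ shrinks, and
\[
b-x^j=x^{j+1}-a=(x^{j+1}-x^j)^+.
\]
So all steps remain valid if we replace $x^{j+1}$ by $b$, and also if we
replace $x^j$ by $a$. If $g(b)<g(x^{j+1})$, the first replacement
contradicts our choice. Otherwise $g(a)\leq g(x^j)$ by submodularity, and
the second replacement contradicts it.
\end{proof}

\begin{corollary}\label{co-block}
If $\opt(Q)>p$, then there is a downward closed set $D\subseteq\NN^k$ with
$0\in D$, $z\notin D$, and the following property. If $a\in D$ and $x$ is a
configuration with $a\to x$ and $f(x)\leq p$, then $x\in D$.
\end{corollary}

\begin{proof}
Let $R$ be the set of configurations that can be reached from $0$ by
$\to$-steps within the configurations with $f\leq p$. Let $D$ be its
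downward closure. By Lemmas~\ref{le-sub} and~\ref{le-mono} we have
$z\notin R$, and so $z\notin D$. If $a\leq y\in R$ and $a\to x$, then
$y\to x$. Thus $f(x)\leq p$ implies $x\in R$.
\end{proof}

\subsection{The query game}

Let $\ell=\lceil\log n\rceil$ and $r=2^{k(k+1)}$. Let $h$ be the least
positive integer with $r^h\geq n$. Then
\begin{equation}\label{eq-h}
k(k+1)(h-1)\leq\ell.
\end{equation}

The {\em query game} for $(Q,p)$ is played by Alice and Bob. There is a
current point $y$, initially $0$. There are also exponents
$e_1,\ldots,e_k$, initially all equal to $h-1$. Each of the $3\ell$ rounds
consists of two moves.
\begin{enumerate}[(i)]
\item For every coordinate $i$, Alice sends a bit and an integer $c_i$ with
$|c_i|\leq r$. If the bit is one, $e_i$ is decreased by one. Then
$c_ir^{e_i}$ is added to $y_i$. We say that Alice {\em asks} the new
point $y$.
\item Bob declares $y$ to be an {\em in-point} or an {\em out-point}.
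\end{enumerate}
In addition, $0$ is an in-point and $z$ is an out-point. Bob need not be
consistent, so a point may be of both kinds. After the last round Alice
names a vector $x$, with $\ell+1$ bits per coordinate.

Alice loses if one of her messages is malformed, or if an exponent or a
coordinate of $y$ ever becomes negative. Otherwise she wins if and only if
$x$ is a configuration with $f(x)\leq p$ and
\begin{equation}\label{eq-win}
a\to x\quad\text{and}\quad b\leq x\qquad
\text{for some in-point $a$ and some out-point $b$.}
\end{equation}

A message in move (i) has only $\bigo(k^3)$ bits, so in general Alice cannot
ask the middle configuration of her processing. She can only ask roundings
of it. The following proof shows that either a rounding is good enough to
bisect the processing, or Bob's answers confine one coordinate to a range
that is $r$ times smaller.

\begin{theorem}\label{th-game}
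Alice has a winning strategy if and only if $\opt(Q)\leq p$.
\end{theorem}

\begin{proof}
If $\opt(Q)>p$, Bob takes $D$ from Corollary~\ref{co-block} and answers
``in'' exactly for the points of $D$. If Alice won, then (\ref{eq-win})
would give $x\in D$ and hence $b\in D$. This is impossible for an out-point.

Now let $x^0,\ldots,x^n$ be a processing with $f\leq p$. Call a time
$t\in\{0,\ldots,n\}$ {\em early} if $x^t\leq a$ for some in-point $a$, and
{\em late} if $x^t\geq b$ for some out-point $b$. The early times form an
initial interval containing $0$. The late times form a final interval
containing $n$. Let $T$ be the interval of times that are neither early nor
late. It only shrinks during the game, and initially $|T|<2^\ell$.

It suffices to make $T$ empty. Indeed, let $t$ then be the first late time.
Either $t=0$ or $t-1$ is early. In both cases $x=x^t$ satisfies
(\ref{eq-win}). In any remaining rounds Alice repeats her last point.

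Alice plays in phases. At the start of each phase the following holds.
\begin{description}
\item[(inv)] For every $i$ there is an interval $I_i\subseteq[0,r^h]$ of
length $r^{e_i+1}$ whose endpoints are multiples of $r^{e_i}$. It contains
$y_i$, and it contains $x^t_i$ for all $t\in T$.
\end{description}
Initially $I_i=[0,r^h]$. Note that $y_i$ is always a multiple of $r^{e_i}$.

Suppose that $T\neq\emptyset$, and let $t$ be a median of $T$. Let $\lo_i$
and $\hi_i$ be obtained by rounding $x^t_i$ down and up to a multiple of
$r^{e_i}$. Both lie in $I_i$. Therefore any point whose $i$-th coordinate is
$\lo_i$ or $\hi_i$ for every $i$ can be asked in a single round, and asking
it preserves (inv). Alice first asks $\lo$ and $\hi$.

\begin{enumerate}[(1)]
\item {\em Short phase.} If $\lo$ is now an out-point, then $t$ is late. If
$\hi$ is now an in-point, then $t$ is early. In either case the size of $T$
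has dropped to at most half, and the phase ends after two rounds.

\item {\em Long phase.} Otherwise $\lo$ is an in-point, $\hi$ is an
out-point, and $\lo\neq\hi$. Let $J=\{i\mid\lo_i<\hi_i\}$. We have
$\lo_i<x^t_i<\hi_i$ for $i\in J$, and $\lo_i=x^t_i=\hi_i$ for $i\notin J$.
For $i\in J$ let $\tau_i\leq t$ be the first time at which coordinate $i$ of
the processing exceeds $\lo_i$. Write $J=\{i_1,\ldots,i_s\}$ with
$\tau_{i_1}\leq\cdots\leq\tau_{i_s}$.

Let $y^j$ be obtained from $\lo$ by raising the coordinates
$i_1,\ldots,i_j$ to their values in $\hi$. Thus $y^0=\lo$ and $y^s=\hi$.
Alice asks $y^1,\ldots,y^{s-1}$, so the phase has at most $k+1$ rounds.
There is an index $j$ such that $y^{j-1}$ is an in-point and $y^j$ is an
out-point. Among $i_1,\ldots,i_j$ let $i$ be a coordinate in which the
processing reaches the value $\hi_i$ last, where never reaching it counts as
time $\infty$. We claim that
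\[
\lo_i<x^{t'}_i<\hi_i\qquad\text{for every $t'$ that is still in $T$.}
\]
If $x^{t'}_i\leq\lo_i$, then $t'<\tau_i\leq\tau_{i_j}\leq t$. So
$x^{t'}\leq\hi$, and none of the coordinates $i_j,\ldots,i_s$ has exceeded
its value in $\lo$. Hence $x^{t'}\leq y^{j-1}$ and $t'$ is early.

If $x^{t'}_i\geq\hi_i$, then $t'>t$ and so $x^{t'}\geq\lo$. By the choice of
$i$, all coordinates $i_1,\ldots,i_j$ have reached their values in $\hi$.
Hence $x^{t'}\geq y^j$ and $t'$ is late. This proves the claim.

Since $i\in J$, we have $e_i\geq1$. Alice replaces $I_i$ by $[\lo_i,\hi_i]$
and decreases $e_i$ at the beginning of her next move. By the claim, (inv)
holds with the new exponent.
\end{enumerate}

There are at most $\ell$ short phases, which take at most $2\ell$ rounds.
There are at most $k(h-1)$ long phases, which by (\ref{eq-h}) take at most
$\ell$ rounds. So $T$ is empty after at most $3\ell$ rounds.
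\end{proof}

\begin{lemma}\label{le-ref}
Given $Q$, $p$, and all messages of a play, it can be decided in
$\mathrm{TC}^0$ whether Alice has won. Here $k$ is part of the input.
\end{lemma}

\begin{proof}
The exponents in each round are obtained by counting bits. Since $r$ is a
power of two, each coordinate of an asked point is an iterated sum of
shifted integers $c_i$. The value $f(x)$ is the number of bins that are the
first occurrence of their pallet symbol in the input and whose pallet has
both a removed and a remaining bin. Condition (\ref{eq-win}) is a
disjunction, over all pairs of points, of comparisons of sums.
\end{proof}

\section{Hardness Results}\label{sec-hard}

We now go in the opposite direction and turn formulas into sequences.

\subsection{Two sequences}

A {\em permutation instance} is a pair of sequences in which every pallet
has exactly one bin in each sequence. The two operations in the next lemma
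are the direct sum and the skew sum of permutations.

\begin{lemma}\label{le-sum}
Let $A=(a,a')$ and $B=(b,b')$ be permutation instances on disjoint sets of
$\mu$ pallets each. Writing concatenation as a product, we have
\begin{align*}
\opt(ab,a'b')&=\max\{\opt(A),\opt(B)\},\\
\opt(ab,b'a')&=\mu+\min\{\opt(A),\opt(B)\}.
\end{align*}
\end{lemma}

\begin{proof}
Every processing of either instance induces processings of $A$ and $B$. In
the first instance $A$ and $B$ can be processed one after the other. This
proves the first equation.

In the second instance we can remove $b'$, process $A$, and remove $b$.
Alternatively, we can remove $a$, process $B$, and remove $a'$. This gives
the upper bound.

For the lower bound consider any processing. By symmetry we may assume that
$b'$ is finished at time $t_1$ and $a$ at a later time $t_2$. From $t_1$ to
$t_2$ all $\mu$ pallets of $B$ are open. No pallet of $A$ is closed up to
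time $t_1$, and none is opened after time $t_2$. So the number of open
pallets of $A$ attains its maximum in $[t_1,t_2]$, and this maximum is at
least $\opt(A)$.
\end{proof}

\begin{example}\label{ex-leaf}
The instance $([u,v],[u,v])$ needs one place, and $([s,t],[t,s])$ needs two.
Their direct sum $([u,v,s,t],[u,v,t,s])$ needs two places. Their skew sum
$([u,v,s,t],[t,s,u,v])$ needs three.
\end{example}

\begin{theorem}\label{th-two}
{\sc FIFO stack-up} on permutation instances is \NC-hard under
$\mathrm{AC}^0$ many-one reductions.
\end{theorem}

\begin{proof}
Consider a complete binary tree of height $s$ with alternating levels of AND
and OR gates and with truth values at the leaves. Evaluating such a tree is
\NC-hard, because the computation tree of an alternating logarithmic-time
machine can be padded to this form.

We represent a true leaf by the first instance of Example~\ref{ex-leaf} and
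a false leaf by the second one, always with new pallets. We take the direct
sum at AND gates and the skew sum at OR gates. A vertex of height $j$ then
has $2^{j+1}$ pallets. Let $p_0=1$. Let $p_j=p_{j-1}$ on AND levels and
$p_j=p_{j-1}+2^j$ on OR levels. By Lemma~\ref{le-sum} and induction, the
instance of a vertex of height $j$ needs $p_j$ places if the vertex is true,
and $p_j+1$ places otherwise. We output the instance of the root with
$p=p_s$.

The pallets can be named by the binary strings of length $s+1$, listed in
order in the first sequence. The position of a pallet in the second sequence
arises from its name by complementing the bits of the OR levels, and also
the last bit if its leaf is false. So the reduction is in $\mathrm{AC}^0$.
\end{proof}

\subsection{From cost functions to sequences}

For more sequences it is convenient to design the function $f$ first and the
bins afterwards. We consider integer functions
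\begin{equation}\label{eq-F}
F(x_0,\ldots,x_K)=\gamma(x_0)+\sum_{c=1}^Kg_c(x_0,x_c)
\end{equation}
on a box $[0,N_0]\times\cdots\times[0,N_K]$. We require that every $g_c$ is
a {\em Monge matrix}, that is,
\[
w_c(a,b):=g_c(a-1,b)+g_c(a,b-1)-g_c(a,b)-g_c(a-1,b-1)\geq0
\]
for all $1\leq a\leq N_0$ and $1\leq b\leq N_c$. A {\em walk} in a box is a
sequence from its least to its greatest element in which every step
increases each coordinate by $0$ or $1$.

The first step of the next proof is the standard representation of a Monge
matrix by its density, see \cite{BKR96}. The second step is a discrete form
of the Lov\'asz extension \cite{Lov83}.

\begin{lemma}\label{le-real}
Let the tables of $\gamma,g_1,\ldots,g_K$ be given with entries in unary. In
logarithmic space one can compute an instance $(Q,p)$ with $K+1$ sequences
and two bins per pallet such that $\opt(Q)\leq p$ if and only if there is a
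walk on which $F\leq0$.
\end{lemma}

\begin{proof}
{\em Step 1: blocks.} Let $\chi(\cdot)\in\{0,1\}$ be the truth value of a
statement. By telescoping,
\[
g_c(t,y)=g_c(t,0)+g_c(0,y)-g_c(0,0)-\sum_{a,b}w_c(a,b)\,\chi(t\geq a)\,\chi(y\geq b).
\]
For $\xi,\xi'\in\{0,1\}$ we have $-2\xi\xi'=|\xi-\xi'|-\xi-\xi'$. Hence
\[
2F(x)+C=\sum_{i=0}^Ku_i(x_i)+\sum_{c,a,b}w_c(a,b)\,
\bigl|\chi(x_0\geq a)-\chi(x_c\geq b)\bigr|
\]
for integer functions $u_i$ and a constant $C$. By adding polynomially
bounded constants we make $C$ and all values of the $u_i$ positive.

We define a list $Q_0$ of sequences $0,\ldots,K$. Sequence $i$ consists of
{\em blocks} $0,\ldots,N_i+1$, and the order of the bins within a block is
arbitrary. A pallet {\em joins} two blocks if it consists of one bin in each
of them. The pallets are as follows.
\begin{enumerate}[(1)]
\item For $0\leq a\leq N_i$, there are $u_i(a)$ pallets joining blocks $a$
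and $a+1$ of sequence $i$.
\item There are $w_c(a,b)$ pallets joining block $a$ of sequence $0$ and
block $b$ of sequence $c$.
\item For every $c\geq1$, there are $C+1$ pallets joining the first blocks
of sequences $0$ and $c$. Another $C+1$ pallets join their last blocks.
\end{enumerate}
All blocks are non-empty. A {\em block configuration} is a vector $x$ with
$-1\leq x_i\leq N_i+1$. It means that exactly the blocks up to $x_i$ of each
sequence $i$ have been removed. Let $g(x)$ be its number of open pallets. By
Lemma~\ref{le-sub}, $g$ is submodular.

On the original box $g=2F+C$. Outside it, the pallets of type (3) give
$g>C$, except in the initial and the final block configuration. So a walk
with $g\leq C$ must enter the original box at its least element and leave it
at its greatest element. Therefore a walk of block configurations with
$g\leq C$ exists if and only if a walk with $F\leq0$ exists.

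\smallskip
{\em Step 2: copies.} Let $Q_0$ have $\mu$ pallets, and put
\[
\lambda=\mu+(K+1)(C+1)+1,\qquad p=\lambda C+\mu.
\]
Take $\lambda$ copies of $Q_0$ with disjoint pallets. Sequence $i$ of $Q$
consists of block $0$ of sequence $i$ in copies $1,\ldots,\lambda$, then
block $1$ in copies $1,\ldots,\lambda$, and so on. All numbers are
polynomially bounded, so $Q$ can be written in logarithmic space.

Given a walk with $g\leq C$, perform each of its steps in copy $1$, then in
copy $2$, and so on. This is a processing of $Q$. At every time all copies
but one are in a block configuration of the walk. So at most
$(\lambda-1)C+\mu\leq p$ pallets are open.

Conversely, consider a processing of $Q$ with $p$ places. At any time at
most $K+1$ copies have a partly removed block. Since
$(\lambda-K-1)(C+1)=p+1$, some copy is in a block configuration with
$g\leq C$. Choose such a block configuration $\hat x^t$ for every time $t$.
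The first of these is the initial one, and the last is the final one.

Suppose that $\beta$ blocks of sequence $i$ of $Q$ are completely removed at
time $t$. Then every copy has lost at least $\lfloor\beta/\lambda\rfloor$
blocks of this sequence. At time $t+1$ every copy has lost at most
$\lceil(\beta+1)/\lambda\rceil=\lfloor\beta/\lambda\rfloor+1$ of them. Hence
$\|(\hat x^{t+1}-\hat x^t)^+\|_\infty\leq1$, and Lemma~\ref{le-mono} gives a
walk with $g\leq C$.
\end{proof}

\subsection{Formulas of logarithmic treedepth}

Consider an instance of {\sc Log-Treedepth SAT}. We may assume that it has
no empty clause. We will simulate a depth-first search of the forest that
remembers the truth values on the current root path. Each pair of sequences
has to store $\log\nu$ of these values and to revise the deeper ones many
times, although it only moves forward.

Number the variables $1,\ldots,\nu$ in preorder. Thus, if $u\leq w\leq v$
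and $u$ is an ancestor of $v$, then $u$ is an ancestor of $w$. A clause {\em
belongs to} its deepest variable. Let $L=\lceil\log\nu\rceil$ and
\[
U_j=\{u\mid(j-1)L<\dep(u)\leq jL\},\qquad 1\leq j\leq d.
\]

A set $S\subseteq U_j$ is {\em admissible} if every $u\in U_j\setminus S$ is
an ancestor of every $w\in S$ with $w>u$. A non-empty admissible set is
determined by its largest element and by those ancestors of this element
that it contains. So $U_j$ has at most $1+\nu2^L$ admissible subsets. We
order them lexicographically: $S\prec S'$ if the least element of the
symmetric difference $S\triangle S'$ lies in $S'$. The first set is
$\emptyset$ and the last is $U_j$.

\begin{example}
If $U_1$ consists of a root $1$ with children $2$ and $3$, then the
admissible sets are
\[
\emptyset\prec\{2\}\prec\{2,3\}\prec\{1\}\prec\{1,2\}\prec\{1,2,3\}.
\]
\end{example}

If $u\in U_j$ has $s_u$ descendants, let $M_u=s_u2^{jL-\dep(u)}$. Let
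$M(S)=\sum_{u\in S}M_u$.

\begin{lemma}\label{le-adm}
Let $S\prec S'$ be consecutive admissible subsets of $U_j$, and let
$u=\min(S\triangle S')$. Then $S'\setminus S=\{u\}$, all elements of
$S\setminus S'$ are proper descendants of $u$, and $M(S')>M(S)$.
\end{lemma}

\begin{proof}
The set $S''=S'\cap[1,u]$ is admissible and $S\prec S''\preceq S'$. Hence
$S''=S'$, which gives the first statement. The second holds because $S$ is
admissible and $u\notin S$. Finally, $u$ has at most $s_u$ descendants of
each depth. So its proper descendants in $U_j$ have total weight at most
$s_u(2^{jL-\dep(u)}-1)<M_u$.
\end{proof}

We define a function of the form (\ref{eq-F}) with $K=2d$. Coordinate $0$ is
the {\em clock}. The other coordinates are the {\em tracks} $(j,+)$ and
$(j,-)$ for $1\leq j\leq d$.

\begin{description}
\item[Tracks] Let $S_0\prec S_1\prec\cdots\prec S_s$ be the admissible
subsets of $U_j$. Both tracks $(j,\pm)$ have positions $0,\ldots,2s$.
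Position $y$ holds the set $S(y)=S_{\lfloor y/2\rfloor}$. The odd position
$2a+1$ is a {\em barrier}. Its depth is that of the variable in
$S_{a+1}\setminus S_a$.

\item[Clock] For $v=1,\ldots,\nu$ in turn, the clock has a {\em move
position} of depth $\dep(v)$, then two positions $t_v$ and $t_v+1$, and then
one {\em clause position} for each clause that belongs to $v$. The positions
$t_v$, $t_v+1$, and these clause positions are the {\em tests of $v$}. At
the very end there is one more move position, of depth $1$.
\end{description}

For a track $c=(j,+)$, let $\sat_c(t,y)=1$ if $t$ is a clause position and
some variable of $S(y)$ occurs positively in its clause. Otherwise let
$\sat_c(t,y)=0$. For $c=(j,-)$ we use negative occurrences instead. Put
\[
A_u(t)=M_u(2t_u+1-2t),\qquad E=2d+2\max_t\sum_u|A_u(t)|,\qquad
H_\delta=(2E+1)(dL+1-\delta),
\]
and
\[
\eta_v(u)=\begin{cases}
1,&\text{if $u$ is an ancestor of $v$,}\\
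2,&\text{if $u<v$ and $u$ is not an ancestor of $v$,}\\
0,&\text{if $u>v$.}
\end{cases}
\]
The function $F$ is given by
\begin{align*}
g_c(t,y)&=\sum_{u\in S(y)}A_u(t)-\sat_c(t,y)+
\begin{cases}H_\delta,&\text{if $y$ is a barrier of depth $\delta$,}\\
0,&\text{otherwise,}\end{cases}\\
\gamma(t)&=\begin{cases}
-H_\delta-E,&\text{if $t$ is a move position of depth $\delta$,}\\
\chi(\text{$t$ is a clause position})-\sum_u\eta_v(u)A_u(t),
&\text{if $t$ is a test of $v$.}
\end{cases}
\end{align*}

Every $g_c$ is a Monge matrix. Indeed, the barrier term does not depend on
$t$ and cancels in $w_c(a,b)$. If $S(b)=S(b-1)$, then $w_c(a,b)=0$.
Otherwise the terms $A_u$ contribute $2M(S(b))-2M(S(b-1))\geq2$ by
Lemma~\ref{le-adm}, and the terms $\sat_c$ contribute at least $-2$.

Without the barrier terms, $\sum_cg_c$ has absolute value at most $E$. At a
test, $|\gamma|\leq E$. Furthermore, every $H_\delta$ is at least $2E+1$,
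and $H_\delta-H_{\delta+1}=2E+1$. This gives the first two of the following
properties.

\begin{description}
\item[(F-1)] If $F\leq0$ and some track is on a barrier of depth $\delta$,
then the clock is on a move position of depth at most $\delta$.

\item[(F-2)] Let the clock be on a move position of depth $\delta$. Then
$F\leq0$ if no track is on a barrier. The same holds if exactly one track is
on a barrier and this barrier has depth at least $\delta$.

\item[(F-3)] Let the clock be on a test $t$ of $v$, and let no track be on a
barrier. Let $\beta_u\in\{0,1,2\}$ be the number of tracks whose set
contains $u$. Then
\[
F=\sum_uA_u(t)\bigl(\beta_u-\eta_v(u)\bigr)
+\chi(\text{$t$ is a clause position})-\sum_c\sat_c(t,x_c).
\]
In the first sum, the term of every $u$ that is not an ancestor of $v$ is
non-negative.
\end{description}

For the last statement, note that $A_u(t)>0$ and $\eta_v(u)=0$ if $u>v$. For
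a non-ancestor $u<v$ we have $A_u(t)<0$ and $\eta_v(u)=2$.

\begin{lemma}\label{le-sat}
The formula is satisfiable if and only if there is a walk on which $F\leq0$.
\end{lemma}

\begin{proof}
{\em From an assignment to a walk.} Fix a satisfying assignment. For a track
$c=(j,+)$ let
\[
R^c_v=\{u\in U_j\mid\eta_v(u)=2,\text{ or }\eta_v(u)=1\text{ and $u$ is true}\}.
\]
For $c=(j,-)$ replace ``true'' by ``false''. These sets are admissible.
Indeed, let $u<w$ with $u\in U_j\setminus R^c_v$ and $w\in R^c_v$. Then
$w\leq v$ and $u$ is an ancestor of $v$, so $u$ is an ancestor of $w$.

During the tests of $v$, each track $c$ rests on the even position holding
$R^c_v$. Then $\beta_u=\eta_v(u)$ for all $u$. At a clause position some
$\sat_c$ equals one, since the clause has a true literal and its variable is
an ancestor of $v$. Thus $F\leq0$ by (F-3).

At the move position of $v$ the tracks advance, one after the other, from
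$R^c_{v-1}$ to $R^c_v$, where $R^c_0=\emptyset$. This is a forward motion,
because $\eta_v(u)$ is non-decreasing in $v$ and so
$R^c_{v-1}\subseteq R^c_v$. At the last move position they advance to their
ends in the same way. The first and the last move position have depth $1$.
By (F-2) it remains to show that, for $v>1$, all barriers between
$R^c_{v-1}$ and $R^c_v$ have depth at least $\dep(v)$.

Let $v'=v$ if $v-1$ is the parent of $v$. Otherwise let $v'$ be the
preceding sibling of $v$, where roots count as siblings. All variables in
$[v',v]$ have depth at least $\dep(v)$. The sets $R^c_{v-1}$ and $R^c_v$
agree on the variables smaller than $v'$, and so do all sets between them.
Consider consecutive sets $R^c_{v-1}\preceq S\prec S'\preceq R^c_v$ with
$S'\setminus S=\{w\}$. Then $w\geq v'$, and we are done if $w\leq v$. If
$w>v$, then $S'\neq R^c_v$. The variable $u=\min(S'\triangle R^c_v)$ lies in
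$R^c_v\setminus S'$, so $v'\leq u\leq v<w$. Since $S'$ is admissible, $u$ is
an ancestor of $w$. Hence $\dep(w)\geq\dep(u)\geq\dep(v)$.

\smallskip
{\em From a walk to an assignment.} Consider a walk with $F\leq0$. It visits
every position of every coordinate. By (F-1) no track is on a barrier during
the tests of $v$, so no track moves between these tests. Let $R^c_v$ now be
the set held by track $c$ at that time.

Let $u$ be a proper ancestor of $v$. All move positions between the tests of
$u$ and those of $v$ have depth greater than $\dep(u)$. By (F-1), so have
all barriers crossed in this period. By Lemma~\ref{le-adm}, crossing them
does not affect $u$. Therefore
\begin{equation}\label{eq-keep}
u\in R^c_v\iff u\in R^c_u\qquad\text{for every track $c$.}
\end{equation}

We show by induction on $v$ that $v\in R^c_v$ for exactly one track $c$.
Apply (F-3) to the tests $t_v$ and $t_v+1$. The terms of the proper
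ancestors of $v$ vanish by induction and (\ref{eq-keep}). The terms of the
non-ancestors are non-negative. As $A_v(t_v)=M_v$ and $A_v(t_v+1)=-M_v$, we
get
\[
M_v(\beta_v-1)\leq0\quad\text{and}\quad-M_v(\beta_v-1)\leq0.
\]
So $\beta_v=1$.

Set $v\in U_j$ to true if this track is $(j,+)$, and to false if it is
$(j,-)$. At the position of a clause that belongs to $v$, the first sum in
(F-3) is non-negative. Hence $\sat_c=1$ for some track $c$. Thus $R^c_v$
contains a variable $u$ that occurs in the clause with the sign of $c$.
Since $u$ is an ancestor of $v$, this literal is true by (\ref{eq-keep}).
\end{proof}

\begin{theorem}\label{th-hard}
There is a logarithmic-space reduction from {\sc Log-Treedepth SAT} to {\sc
FIFO stack-up} that produces $2d+1$ sequences and two bins per pallet.
\end{theorem}

\begin{proof}
An admissible set is described by its largest element and at most $L$
further bits. With this description, admissible sets can be recognized,
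compared, and ranked in logarithmic space. We have $M_u\leq\nu2^L\leq2\nu^2$
and $d\leq\nu$. So the sizes and the entries of all tables are bounded by a
polynomial in the input length whose degree does not depend on $d$, and the
tables can be computed in logarithmic space. Now apply Lemmas~\ref{le-real}
and~\ref{le-sat}.
\end{proof}

\section{Systems with few sequences}\label{sec-bounded}

In this section we match the two hardness results with the query game.

\subsection{Fixed number of sequences}

\begin{theorem}\label{th-nc}
For every fixed $k\geq2$, {\sc FIFO stack-up} with $k$ sequences is
\NC-complete under $\mathrm{AC}^0$ many-one reductions.
\end{theorem}

\begin{proof}
Hardness follows from Theorem~\ref{th-two} by adding $k-2$ sequences
$[t,t]$, each with a new pallet $t$.

For fixed $k$, a play of the query game has $\bigo(\log n)$ bits. An
alternating machine guesses $n$, $\ell$, and $h$, and verifies them on a
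separate branch. It then writes down a play, choosing Alice's bits
existentially and Bob's bits universally. Finally it runs the alternating
logarithmic-time test given by Lemma~\ref{le-ref}. As usual, this test may
be assumed to read a single bit of its input at the end of each branch. A
bit of the play can be looked up on the work tape in logarithmic time. The
total time is logarithmic, and the answer is correct by
Theorem~\ref{th-game}.
\end{proof}

\subsection{The number of sequences as a parameter}

We need the usual translation of a formula into clauses, with a bound on the
depth.

\begin{lemma}\label{le-cnf}
Let $\Phi$ be a Boolean formula of fan-in two and depth $s$ whose variables
are ancestors of a vertex $v$ in a rooted forest. One can attach a tree of
new variables of depth at most $2s+1$ below $v$, and add clauses that each
lie on a root-to-leaf path, with the following property. An assignment of
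the old variables extends to a solution of the new clauses if and only if it
satisfies $\Phi$.
\end{lemma}

\begin{proof}
Introduce a variable for every gate. Add clauses that relate each gate to
its inputs, and a unit clause for the output. Attach the output variable
below $v$. To treat a gate, attach the variables of its at most two input
gates as a path. Then treat these gates recursively, in separate branches
below that path.
\end{proof}

\begin{theorem}\label{th-equiv}
{\sc FIFO stack-up} and {\sc Log-Treedepth SAT} reduce to each other in
logarithmic space. The reductions map $k$ to $d\in\bigo(k^3)$ and $d$ to
$k=2d+1$.
\end{theorem}

\begin{proof}
The second reduction is Theorem~\ref{th-hard}. For the first, we may assume
that $p$ and all pallet symbols are at most $n$. Since $k\leq n$, an
instance together with a play has length polynomial in $n$. By
Lemma~\ref{le-ref} we can construct, in logarithmic space, a formula $\Phi$
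of depth $\bigo(\log n)$ that decides who has won. The constant in this
bound does not depend on $k$.

For every string $\sigma$ of at most $3\ell$ answers of Bob, introduce
variables for Alice's next message. For $|\sigma|=3\ell$ this message is the
vector $x$. Arrange the variables of each $\sigma$ as a path, and attach the
paths of $\sigma0$ and $\sigma1$ below it. For every $\sigma$ of length
$3\ell$ take a copy of $\Phi$. Substitute $Q$, $p$, and $\sigma$ as
constants, and let the copy read Alice's messages from the variables of the
prefixes of $\sigma$. Apply Lemma~\ref{le-cnf} to each copy.

The resulting CNF formula is satisfiable if and only if Alice has a winning
strategy. By Theorem~\ref{th-game}, this means $\opt(Q)\leq p$. There are
$2^{3\ell}\leq8n^3$ copies of $\Phi$, so the formula has polynomial size and
can be written in logarithmic space. It has at least $n$ variables, and its
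forest has depth $\bigo(k^3\log n)$.
\end{proof}

\begin{corollary}
With parameter $k$, {\sc FIFO stack-up} is XSLP-hard under parameterized
logspace reductions and W[SAT]-hard under fpt-reductions. In particular, it
is W[$t$]-hard for every $t$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th-hard} it suffices to reduce to {\sc Log-Treedepth SAT}.
Let $s$ be the size of the given instance. In both reductions we add unused
variables to ensure $\nu\geq s$.

By definition \cite{BGP23}, XSLP consists of the problems that reduce to
binary constraint satisfaction with a given elimination forest of depth $d$.
Replace each variable of such an instance by a path of $\lceil\log s\rceil$
Boolean variables. Exclude each invalid code and each forbidden pair of
values by one clause.

For W[SAT] we are given a Boolean formula and an integer $\kappa\leq s$, and
we ask for a satisfying assignment with exactly $\kappa$ true variables. In
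polynomial time the formula can be balanced to depth $\bigo(\log s)$
\cite{Spi71}. Encode the indices of the true variables by $\kappa$ groups of
$\lceil\log s\rceil$ bits, all placed on one path. Replace each occurrence
of a variable by the test whether some group encodes its index. Require also
that the groups encode distinct valid indices. The depth of the formula
remains $\bigo(\log s)$, so Lemma~\ref{le-cnf} gives $d\leq\kappa+\bigo(1)$.
\end{proof}

For the deterministic work-space a direct argument gives a better dependence
on $k$ than the game.

\begin{theorem}\label{th-space}
{\sc FIFO stack-up} can be decided in deterministic space
$\bigo(k\log n)$, in addition to space logarithmic in the input length.
\end{theorem}

\begin{proof}
Consider the undirected graph on the configurations with $f\leq p$, in which
two configurations are adjacent if they differ by a unit vector. By
Lemma~\ref{le-mono}, $\opt(Q)\leq p$ holds if and only if $0$ and $z$ are
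connected. The graph has at most $(n+1)^k$ vertices, and its edges can be
recognized within the stated space. Undirected connectivity can be decided
in logarithmic space \cite{Rei08}.
\end{proof}

Pilipczuk and Wrochna \cite[Conjecture~1]{PW18} conjecture that longest
common subsequence for $k$ strings cannot be solved simultaneously in time
$n^{\varphi(k)}$ and space $\varphi(k)n^{\bigo(1)}$, for any computable
$\varphi$. That problem lies in XNLP \cite{EST15}. By
Theorem~\ref{th-space}, the conjecture therefore implies that {\sc FIFO
stack-up} with parameter $k$ is not XNLP-hard under parameterized logspace
reductions.

\subsection{Directed pathwidth}

The sequence graph $G_Q$ has the pallets as vertices. It has an arc $(u,v)$,
$u\neq v$, if a bin for $u$ precedes a bin for $v$ in some sequence. Its
directed pathwidth is $\opt(Q)-1$ \cite{GRW13}. The sequence digraphs of
\cite{GRR18} also allow symbols that occur only once. Doubling every bin
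removes this difference and does not change the digraph. We obtain the
following statement.

\begin{corollary}
Theorems~\ref{th-nc}, \ref{th-equiv}, and~\ref{th-space} also hold for the
problem to decide, given $k$ sequences and an integer $w\geq0$, whether
their sequence digraph has directed pathwidth at most $w$.
\end{corollary}

\section{Conclusions and Outlook}

A processing has $n$ steps, but it can be verified by a game of logarithmic
length. For every fixed $k\geq2$ this lowers the upper bound for the FIFO
stack-up problem from NL to \NC, and the new bound is tight. With $k$ as a
parameter, the problem has the complexity of satisfiability at logarithmic
treedepth.

These results concern depth and space. They do not improve the running time
of the dynamic programs in \cite{GRW13,GRW15}. It would be interesting to
know whether the bound $d\in\bigo(k^3)$ in Theorem~\ref{th-equiv} can be
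made linear. We also do not know whether the problem belongs to XSLP. By
Theorem~\ref{th-equiv}, this holds if and only if {\sc Log-Treedepth SAT}
does.

\end{document}
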